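# Querying Probabilistic Knowledge Bases: A Short Tractability Proof for Fixed Schemas and Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact query answering is difficult when the inheritance hierarchy of a knowledge base is itself uncertain. Niepert and Domingos (2014) introduced a model of such knowledge bases and stated that ten families of queries have polynomial data complexity. We derive all ten cases from one elementary recurrence. When the schema, meaning the class and relation names, is fixed, this proves their theorem with no further hypothesis. When the schema is part of the input, the same proof applies provided the *width* is bounded. The width is the largest number of direct classes or relations that an object or pair can have at once. This proviso cannot be dropped: with unbounded schema and width, a query with one atom is already #P-hard.

## Introduction

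A knowledge base built from extracted data may be unsure both of the classes of an object and of how those classes are arranged. The tractable probabilistic knowledge bases (TPKBs) of Niepert and Domingos (2014) represent both kinds of uncertainty. Their main result, Theorem 2 of that paper, asserts that ten families of conjunctive queries can be answered in polynomial time.

The obstacle is that inherited assertions are correlated. To adapt their running example, let `Arnold` be a direct instance of `Actor` and of `Politician`. Let both classes have parent `Person`, which lies below `Agent` with probability 0.9. Then `Arnold` is an agent with probability 0.9. Treating his two paths as independent would give 0.99.

We handle this by replacing classes with their parents one at a time, children first, and remembering only the *set* of classes currently reached. Paths that meet become one element of the set, so no random choice is used twice. The resulting recurrence serves for every query family.

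## Problem Statement and Contributions

A fixed query is *tractable* if the exact probabilities of all its answers can be computed in time polynomial in the size of the data. The original statement leaves open whether the schema counts as data, so we treat both readings.

- **The schema is fixed.** We prove the full theorem, with no added hypothesis (Theorem 1).
- **The schema is data and the width is bounded.** The same proof gives the theorem for hierarchies of any size and depth. The query may also be part of the input (Theorem 1).
- **The schema is data and the width is unbounded.** The statement is false unless FP = #P (Theorem 2).

Under the second reading we therefore do add a hypothesis, and we show that one is needed. The original model limits how many sets of direct classes an object can choose from, but not how large those sets are. The proof of Theorem 1 uses no outside results and does not depend on Theorem 2.

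## Related Work

Niepert and Domingos (2014) translate queries to block-independent-disjoint databases (Suciu et al. 2011). They explain that known database results cover only some of their queries, because of inheritance and self-joins, and they describe their proofs as "quite involved." Those proofs are deferred to an appendix that is absent from the workshop version. We have not seen it and know of no other proof, so we can compare only with the route they describe. Our argument needs no database translation, no query plans, and no theory of self-joins.

The later TPKBs of Niepert and Domingos (2015) rest on a different model, tractable Markov logic (Domingos and Webb 2012). Jung and Lutz (2012) study probabilistic data under a fixed, deterministic ontology. Our first reading follows their convention for data complexity.

The idea behind our recurrence is classical. Karigl (1981) computes generalized kinship coefficients by replacing the youngest of several individuals with its parents. Fortune, Hopcroft, and Wyllie (1980) find a bounded number of disjoint paths in an acyclic graph by moving pebbles in topological order. Independent parent choices also form the live-edge description of the linear threshold model (Kempe, Kleinberg, and Tardos 2003), for which Chen, Yuan, and Zhang (2010) give a single-path recurrence on acyclic graphs. Our contribution is to apply this idea to all ten families and to show where tractability fails. The lower bound uses polynomial interpolation in the manner of Valiant (1979b).

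## The Probabilistic Knowledge Base

We restate the model of Niepert and Domingos in terms of the independent choices that generate a world.

### Syntax

A knowledge base has finitely many objects, classes, binary relations, attributes, and attribute values. We call classes and relations *nodes*, and we call objects and ordered pairs of objects *subjects*. The root class is `Thing` and the root relation is `Thing × Thing`.

The atoms $\mathtt{ins_c}(x,C)$ and $\mathtt{ins_r}(x,y,R)$ say that a subject is an instance of a node. The atoms $\mathtt{sub_c}(C,C')$ and $\mathtt{sub_r}(R,R')$ express inheritance. The atom $\mathtt{attr_o}(x,V,A)$ says that attribute $A$ of object $x$ has value $V$. Pairs and nodes can also have attributes, but the ten families do not mention them.

### Semantics

A world is generated by the following mutually independent choices.

1. Each node $v$ other than a root chooses a parent $\pi(v)$ of the same kind, taking $u$ with probability $p(v,u)$. The nodes are *stratified*: they are arranged in layers, and each possible parent lies in an earlier layer than its child.
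2. Each subject $e$ chooses a nonempty set $D_e$ of direct classes, or of direct relations if $e$ is a pair. The possible sets form a list of polynomial length.
3. Each attribute of each entity takes one value, drawn from its prior distribution.

Let $N$ be the bit length of the knowledge base, with all names and distributions listed and probabilities written as fractions. The *width* $d\ge1$ is the largest size of a possible set $D_e$. Inherited classes do not count toward it.

Write $[v]=\{1,\dots,v\}$. By stratification, we can number all nodes $1,\dots,m$ so that possible parents have smaller numbers than their children. Give both roots the dummy parent $0$ with probability one. For $S\subseteq\{0,\dots,m\}$, let $\operatorname{up}(S)\subseteq[m]$ consist of the nonzero entries of the paths

$$s,\ \pi(s),\ \pi(\pi(s)),\ \dots,\ 0\qquad(s\in S).$$

A subject $e$ is an instance of $v$ exactly when $v\in\operatorname{up}(D_e)$. A node $x$ is a subclass or subrelation of $v$ exactly when $v\ne x$ and $v\in\operatorname{up}(\{x\})$.

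The probability of a world is the product of the probabilities of its choices, which is the original factorization. Its instance and inheritance atoms are exactly those forced by the original axioms. These worlds already have total probability one, so normalization leaves no weight for worlds with unforced atoms.

### Probabilistic Reasoning

To answer a query $Q(\bar x)$ is to compute, for each tuple $\bar a$ of constants, the probability that $Q(\bar a)$ holds. Table 1 lists the ten families. Commas denote conjunction, and two occurrences of a family may use different constants.

| Query | Definition |
|---|---|
| $Q_1(x)$ | $\mathtt{attr_o}(x,V_1,A_1),\dots,\mathtt{attr_o}(x,V_n,A_n)$ |
| $Q_2(x)$ | $\mathtt{ins_c}(x,C_1),\dots,\mathtt{ins_c}(x,C_n)$ |
| $Q_3(x,y)$ | $\mathtt{ins_c}(x,y),Q_1(x),Q_2(x)$ |
| $Q_4(x)$ | $\mathtt{sub_c}(x,C_1),\dots,\mathtt{sub_c}(x,C_n)$ |
| $Q_5(x)$ | $Q_1(x),Q_2(x)$ |
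| $Q_6(x,y)$ | $\mathtt{ins_r}(x,y,R_1),\dots,\mathtt{ins_r}(x,y,R_n)$ |
| $Q_7(x,y,z)$ | $\mathtt{ins_r}(x,y,z),Q_6(x,y)$ |
| $Q_8(x)$ | $\mathtt{sub_r}(x,R_1),\dots,\mathtt{sub_r}(x,R_n)$ |
| $Q_9(x,y)$ | $Q_6(x,y),Q_5(x),Q_5(y)$ |
| $Q_{10}(x,y,z)$ | $Q_7(x,y,z),Q_5(x),Q_5(y)$ |

Table 1: The query families of Niepert and Domingos (2014).

We have corrected two arities. The original $Q_8$ gives three arguments to the binary predicate $\mathtt{sub_r}$. The original $Q_{10}$ omits $z$, although the accompanying text says that the relation is returned. Quantifying $z$ existentially instead would give $Q_9$, since every pair is an instance of the root relation.

**Theorem 1.** *On a knowledge base of size $N$ and width $d$, every query $Q$ of type $Q_1,\dots,Q_{10}$ can be answered exactly in time $|Q|^{O(1)}N^{O(d)}$. Hence all ten types are tractable when the width is bounded. In particular, since $d\le m$, they are tractable for every fixed schema.*

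Once its variables are replaced by constants, an instance query concerns at most three subjects: $x$, $y$, and $(x,y)$. Each starts from at most $d$ nodes, and replacing a node by its parent never enlarges a set. It therefore suffices to fill a table indexed by three small sets. For a fixed schema one could instead enumerate all hierarchies, but the table remains polynomial when the schema grows and $d$ stays bounded.

The dependence on the width is inherent in the model.

**Theorem 2.** *Suppose the schema is part of the input. Then answering the query $\mathtt{ins_c}(x,\mathtt C)$, of type $Q_2$, is #P-hard under Turing reductions. It is also #W[1]-hard with the width as parameter. Both statements hold with five strata, one object, and one possible set of direct classes.*

Thus, unless FPT = #W[1], the factor $N^{O(d)}$ cannot be replaced by $f(d)N^{O(1)}$ for a computable $f$. Both theorems are proved in full in the appendix.

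## Future Work

It would be useful to know which structural conditions on an uncertain hierarchy permit exact inference at unbounded width, and how many table entries are reached on hierarchies learned from data.

## Appendix

### Proof of Theorem 1

**The recurrence.** Fix target sets $T_1,\dots,T_\ell\subseteq[m]$ with $\ell\le3$. For $0\le v\le m$, and for each tuple $S=(S_1,\dots,S_\ell)$ of nonempty subsets of $\{0,\dots,v\}$ of size at most $d$, define

$$F_v(S)=P\big(T_i\cap[v]\subseteq\operatorname{up}(S_i)\text{ for all }i\big).$$

Node numbers decrease along paths, so this event depends only on $\pi(1),\dots,\pi(v)$. Since $[0]$ is empty, $F_0=1$.

For $v\ge1$, let $S[u/v]$ be the result of replacing $v$ by $u$ in every set that contains $v$. No smaller node leads to $v$, so $v\in\operatorname{up}(S_i)$ exactly when $v\in S_i$. Moreover, if $\pi(v)=u$, then

$$\operatorname{up}(S_i)\setminus\{v\}=\operatorname{up}(S_i[u/v]).$$

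The sets on the right depend only on $\pi(1),\dots,\pi(v-1)$, which are independent of $\pi(v)$. Conditioning on $\pi(v)$ therefore gives

$$
F_v(S)=
\begin{cases}
0&\text{if }v\in T_i\setminus S_i\text{ for some }i,\\[4pt]
\displaystyle\sum_{u<v}p(v,u)\,F_{v-1}(S[u/v])&\text{otherwise.}
\end{cases}
\tag{1}
$$

Replacement keeps each set nonempty and never enlarges it, so (1) computes the whole table in order of increasing $v$.

**The queries.** Substitute constants for the free variables. Ill-typed substitutions have probability zero.

For $Q_4$ and $Q_8$, take $\ell=1$ and let $T_1$ be the set of required ancestors of $x$. The answer is $0$ if $x\in T_1$, and $F_m(\{x\})$ otherwise.

Every other query is a conjunction of attribute atoms and instance atoms. Let $\alpha$ be the probability that the attribute atoms hold. It is zero if they give two values to the same attribute of the same object. Otherwise it is the product of the priors of the distinct atoms.

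The instance atoms concern distinct subjects $e_1,\dots,e_\ell$ among $x$, $y$, and $(x,y)$, where $x$ and $y$ count as one subject if they are equal. Let $T_i$ collect all nodes of which $e_i$ must be an instance. The attributes, the sets $D_{e_i}$, and the parents are independent, so the answer is

$$
\alpha\sum_{S_1,\dots,S_\ell}F_m(S_1,\dots,S_\ell)\prod_{i=1}^{\ell}P(D_{e_i}=S_i).
\tag{2}
$$

Here $S_i$ ranges over the possible values of $D_{e_i}$, and the sum is $1$ when $\ell=0$.

**The cost.** There are at most $N^3$ substitutions. For each, the sum (2) has at most $N^3$ terms, and the table has at most $(m+1)^{3d+1}$ entries, each a sum of at most $m$ terms. Let $\Delta$ be the product of all input denominators, an integer of $O(N)$ bits. By (1), $\Delta^vF_v(S)$ is an integer between $0$ and $\Delta^v$, so all arithmetic is on numbers of polynomial length. The total time is $|Q|^{O(1)}N^{O(d)}$. ∎

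Niepert and Domingos also use the Boolean query $\exists x.Q_1(x)$ for normalization. Different objects have independent attributes, so its probability is $1-\prod_o\big(1-P(Q_1(o))\big)$, where $o$ ranges over the objects.

### Proof of Theorem 2

Let $M_d$ be the number of matchings with $d$ edges in a bipartite graph $G$. Computing $M_d$ from $(G,d)$ is #P-hard, since it includes counting perfect matchings (Valiant 1979a). It is #W[1]-hard with parameter $d$ (Curticapean and Marx 2014, Theorem 1.2).

Add isolated vertices so that the two sides $U,U'$ of $G$ have the same size $r$. We may assume $1\le d\le r$. For rational $q\in[0,1]$, form a knowledge base with the five strata

$$\{\mathtt{Thing}\},\quad\{\mathtt C\},\quad U',\quad U,\quad\{s_1,\dots,s_d\}$$

and the following parent distributions.

- The parent of $\mathtt C$ is `Thing`.
- Each $b\in U'$ chooses `Thing` with probability $q$, and $\mathtt C$ otherwise.
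- Each $a\in U$ chooses each of its neighbors with probability $1/r$, and $\mathtt C$ with the remaining probability.
- Each $s_i$ chooses uniformly from $U$.

The only object $o$ has $D_o=\{s_1,\dots,s_d\}$ with probability one. There are no attributes, and the only relation is the root. This knowledge base meets all the original restrictions and has width $d$.

Put $a_i=\pi(s_i)$ and $b_i=\pi(a_i)$. The object fails to be an instance of $\mathtt C$ exactly when every $b_i$ lies in $U'$ and has parent `Thing`. Let $\gamma_j$ be the probability that all the $b_i$ lie in $U'$ and take exactly $j$ distinct values. It does not depend on $q$. The nodes of $U'$ choose their parents independently of each other and of the $b_i$, so

$$
1-P(\mathtt{ins_c}(o,\mathtt C))=\sum_{j=1}^{d}\gamma_j\,q^j.
\tag{3}
$$

Distinct $b_i$ force distinct $a_i$. Hence the $b_i$ are $d$ distinct members of $U'$ exactly when $(a_1b_1,\dots,a_db_d)$ is an ordered matching in $G$. Each ordered matching prescribes $2d$ independent choices, each of probability $1/r$. Thus

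$$\gamma_d=\frac{d!\,M_d}{r^{2d}}.$$

Answering the query for $q=0,1/d,\dots,1$ determines the polynomial (3) by interpolation, and with it $M_d$. The reduction takes polynomial time and uses only knowledge bases of width $d$, which proves both claims. ∎
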